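\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ke}{\mathcal{K}^{\mathrm{e}}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vk}{\boldsymbol{\kappa}}

\title{\LARGE \textbf{A Direct Proof by Error Damping that \\
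Activated Backstepping Yields Control Barrier Functions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Gacsi, Cohen, and Molnar showed that activated backstepping produces a control barrier function (CBF), given an output of relative degree two, a strictly safe virtual controller, and unbounded inputs.
We give a simpler proof of their theorem, with no added hypothesis.
It rests on one identity: an input that damps the velocity error damps the switching function at the same rate.
The CBF inequality then follows from the chain rule, with no auxiliary lemma and no need to locate the states where the input has no effect on the barrier.
The damping input is the same for all constraints that share an output and a virtual controller, so the proof also shows that finitely many such CBF conditions can be met together.
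We compute this input for an inverted pendulum and for a kinematic bicycle at nonzero speed.
\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

A safety-critical controller must keep the state of a system inside a prescribed set.
Control barrier functions (CBFs)~\cite{ames2017} reduce this task to an inequality that is affine in the input.
For vehicles and robots, however, the constraint usually concerns position while the input acts on acceleration, so a CBF must first be built from the constraint.

Several constructions serve this purpose.
\emph{High-order CBFs}~\cite{nguyen2016,xiao2022} differentiate the constraint until the input appears.
\emph{Backstepping}~\cite{taylor2022,cohen2024} subtracts a penalty on the error between the actual velocity and a safe virtual one.
\emph{Rectified CBFs}~\cite{ong2024} switch a penalty on only where it is needed.
A combination of the last two was suggested in~\cite[Ex.~4]{ong2024}.
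Gacsi, Cohen, and Molnar developed it into \emph{activated backstepping CBFs (ABCs)} and proved their validity for outputs of relative degree two with a strictly safe virtual controller and unbounded inputs~\cite[Thm.~2]{gacsi2025}.
Their proof, the only one known to us, follows the pattern of~\cite[Thm.~1]{ong2024}: it determines the singular set, where the input drops out of the barrier's derivative, and applies a criterion from~\cite{jankovic2018}.

This note proves the same theorem by testing the definition of a CBF along a single input direction, the one that damps the velocity error.
The input itself is not new.
Error damping is classical in Lyapunov backstepping~\cite{krstic1995} and is one term of the safe controller in~\cite[Eq.~(30)]{taylor2022}.
Amani et al.~\cite[Eq.~(14)]{amani2026} use it with a large gain to satisfy several high-order CBF conditions at once.
Arguing from the definition also has a precedent, namely the treatment of the quadratic penalty in~\cite[Thm.~4]{taylor2022}.
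Our contribution is the observation that the switching function of an ABC, being linear in the error, inherits the damping, and that this settles the theorem.
We then draw a consequence for multiple constraints and revisit the two systems studied in~\cite{gacsi2025}.

\section{BACKGROUND}
\label{sec:background}

\subsection{Control Barrier Functions}

We adopt the setting of~\cite{gacsi2025}.
The state $\vx \in \R^n$ obeys:
\begin{equation}
    \dot{\vx} = \vf(\vx) + \vg(\vx)\vu, \quad \vu \in \R^m,
    \label{eq:system}
\end{equation}
with $\vf$ and $\vg$ smooth.
Lie derivatives are denoted by $L_{\vf}$ and $L_{\vg}$.
To a continuously differentiable $h : \R^n \to \R$ we associate the \emph{safe set} $\cS = \{\vx : h(\vx) \geq 0\}$ and the rate $\dot{h}(\vx,\vu) = L_{\vf}h(\vx) + L_{\vg}h(\vx)\vu$.
The class $\Ke$ consists of the continuous, strictly increasing functions that are defined on an open interval around zero and vanish at zero.

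\begin{definition}[\cite{ames2017,gacsi2025}]
We call $h$ a \emph{CBF} for~\eqref{eq:system} on $\cS$ if, for some $\alpha \in \Ke$ and some open set $\cE \supset \cS$:
\begin{equation}
    \sup_{\vu \in \R^m} \dot{h}(\vx,\vu) > -\alpha\big(h(\vx)\big), \quad \forall \vx \in \cE.
    \label{eq:cbf}
\end{equation}
\end{definition}

\subsection{The Activated Backstepping Construction}

Let $\vy : \R^n \to \R^p$ and $\psi : \R^p \to \R$ be smooth.
They specify the \emph{constraint set} $\cC = \{\vx : \psi(\vy(\vx)) \geq 0\}$.
We write $\dot{\vy} = L_{\vf}\vy$ and omit the argument $\vx$ when it is clear.
The construction requires an output of relative degree two and a smooth, strictly safe \emph{virtual controller} $\vk : \R^p \to \R^p$.

\begin{assumption} \label{as:degree}
At each $\vx \in \cE$:
\begin{equation}
    L_{\vg}\vy = \vzero, \quad \operatorname{rank}(L_{\vg}\dot{\vy}) = p.
    \label{eq:degree}
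\end{equation}
\end{assumption}

\begin{assumption} \label{as:virtual}
There is $\alpha \in \Ke$ such that, at each $\vx \in \cE$:
\begin{equation}
    \nabla\psi(\vy) \cdot \vk(\vy) > -\alpha\big(\psi(\vy)\big).
    \label{eq:virtual}
\end{equation}
\end{assumption}

The \emph{velocity error} $\ve$, the \emph{switching function} $s$, and the ABC $h$ are:
\begin{equation}
\begin{gathered}
    \ve = \dot{\vy} - \vk(\vy), \qquad s = \nabla\psi(\vy) \cdot \ve, \\
    h = \psi(\vy) - \Theta(-s).
\end{gathered}
\label{eq:abc}
\end{equation}
Here $\Theta = \max\{\gamma,0\}$, where $\gamma \in \Ke$ is smooth and $\gamma'$ vanishes at zero and nowhere else.%
\footnote{The domain of $\gamma$ is understood to contain all values of $-s$, so that $h$ is defined.
If $\alpha$ has domain $(-b,a)$, then~\eqref{eq:virtual} presupposes $\psi(\vy) < a$ on $\cE$.
As $h$ is continuous and $h \leq \psi(\vy)$, the value $\alpha(h)$ is defined on the open set $\cE \cap \{h > -b\}$, which contains $\cS$ whenever $\cE$ does.
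We take this set as $\cE$.}

\section{VALIDITY BY ERROR DAMPING}
\label{sec:main}

The input cannot change $\vy$ instantaneously, but it can push $\ve$ in any direction.
We push $\ve$ straight toward zero.
Since $s$ is linear in $\ve$, it is pushed toward zero too, which lowers the penalty in~\eqref{eq:abc} whenever the penalty is active.

\begin{theorem}[{\cite[Thm.~2]{gacsi2025}}] \label{thm:main}
Let $h$ be given by~\eqref{eq:abc}, and let Assumptions~\ref{as:degree} and~\ref{as:virtual} hold on an open set $\cE \supset \cS$.
Then $\cS \subset \cC$, and $h$ is a CBF for~\eqref{eq:system} on $\cS$, with the same $\alpha$ as in~\eqref{eq:virtual}.
\end{theorem}

\begin{proof}
The function $\Theta$ equals $0$ to the left of zero and $\gamma$ to the right, with $\gamma(0) = \gamma'(0) = 0$.
So $\Theta$, and hence $h$, is continuously differentiable, and $\Theta \geq 0$ gives $\cS \subset \cC$.

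Fix $\vx \in \cE$.
The rank condition provides $\vw \in \R^m$ with:
\begin{equation}
    (L_{\vg}\dot{\vy})\,\vw = -\ve.
    \label{eq:damping}
\end{equation}
Since $L_{\vg}\vy = \vzero$, functions of $\vy$ behave as constants under $L_{\vg}$, and therefore:
\begin{equation}
    (L_{\vg}s)\,\vw = \nabla\psi(\vy) \cdot (-\ve) = -s.
    \label{eq:identity}
\end{equation}
By the chain rule, for every gain $c \in \R$:
\begin{equation}
    \dot{h}(\vx,c\vw) = \nabla\psi(\vy) \cdot \dot{\vy} + \Theta'(-s)\,(L_{\vf}s - cs).
    \label{eq:hdot}
\end{equation}
If $s < 0$, then $\Theta'(-s) = \gamma'(-s) > 0$, so~\eqref{eq:hdot} tends to $+\infty$ as $c \to \infty$.
If $s \geq 0$, then $\Theta(-s) = \Theta'(-s) = 0$, so~\eqref{eq:hdot} equals $\nabla\psi(\vy) \cdot \vk(\vy) + s$, which exceeds $-\alpha(\psi(\vy)) = -\alpha(h)$ by~\eqref{eq:virtual}.
Thus $\dot{h}(\vx,c\vw) > -\alpha(h)$ for all large $c$, and~\eqref{eq:cbf} holds.
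\end{proof}

Equation~\eqref{eq:damping} involves neither $\psi$ nor $\gamma$.
The same direction can therefore serve many constraints.

\begin{corollary} \label{cor:many}
Let $h_1,\ldots,h_N$ be built as in~\eqref{eq:abc} from a common output $\vy$, a common virtual controller $\vk$, and individual $\psi_i$ and $\gamma_i$.
Let $\alpha_i \in \Ke$ be defined on $\R$.
Suppose that a state $\vx$ satisfies~\eqref{eq:degree}, and satisfies~\eqref{eq:virtual} for each pair $(\psi_i,\alpha_i)$.
Then there is one input $\vu \in \R^m$ with $\dot{h}_i(\vx,\vu) > -\alpha_i(h_i(\vx))$ for all $i$.
\end{corollary}

\begin{proof}
The argument from~\eqref{eq:damping} onward uses~\eqref{eq:degree} and~\eqref{eq:virtual} only at $\vx$.
It shows that $\vu = c\vw$ satisfies the $i$th inequality once $c$ exceeds some $c_i$.
Take $c > \max_i c_i$.
\end{proof}

\begin{remark}
The statement in~\cite{gacsi2025} lists one more hypothesis: on $\cE$, $\psi(\vy) > 0$ wherever $\nabla\psi(\vy) = \vzero$.
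At such a point,~\eqref{eq:virtual} reads $\alpha(\psi(\vy)) > 0$, so this hypothesis holds automatically.
Theorem~\ref{thm:main} is thus the full theorem of~\cite{gacsi2025}.
\end{remark}

\begin{remark}
The proof in~\cite{gacsi2025} is already elementary, and ours shares with it the regularity check, the chain rule, and the inequality for $s \geq 0$.
That proof has four further steps.
It invokes a lemma from~\cite{jankovic2018} to reduce~\eqref{eq:cbf} to the singular set $\{L_{\vg}h = \vzero\}$.
It computes the Lie derivatives of $s$.
It uses the left nullspace of $L_{\vg}\dot{\vy}$ to split the singular set into $\{\Theta'(-s) = 0\}$ and $\{\nabla\psi(\vy) = \vzero\}$.
Finally, it shows that the second part lies in the first.
Here,~\eqref{eq:damping}--\eqref{eq:identity} and a limit in the scalar $c$ replace all four steps.
The slope of~\eqref{eq:hdot} in $c$ is $-s\,\Theta'(-s)$, which depends on $s$ alone, so the critical points of $\psi$ never need attention.
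Corollary~\ref{cor:many} also relies on the explicit direction, since conditions that are feasible one at a time need not be feasible together.
\end{remark}

\subsection{Illustrative Example}

The inverted pendulum of~\cite{gacsi2025} has angle $\varphi$, angular velocity $\omega$, and dynamics $\dot{\varphi} = \omega$, $\dot{\omega} = \sin\varphi + u$.
As in that paper, take $y = \varphi$, $\psi = \pi^2/4 - \varphi^2$, $\kappa = -K\varphi$, and $\alpha(r) = \alpha_{\mathrm{c}} r$ with $0 < \alpha_{\mathrm{c}} \leq 2K$.
Both assumptions hold on $\R^2$, because $L_{\vg}y = 0$, $L_{\vg}\dot{y} = 1$, and:
\begin{equation}
    \psi'\kappa + \alpha_{\mathrm{c}}\psi
    = (2K - \alpha_{\mathrm{c}})\varphi^2 + \alpha_{\mathrm{c}}\frac{\pi^2}{4} > 0.
\end{equation}
The damping direction and the switching function are:
\begin{equation}
    w = -(\omega + K\varphi), \quad s = -2\varphi(\omega + K\varphi),
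\end{equation}
and $(L_{\vg}s)w = -2\varphi w = -s$, in agreement with~\eqref{eq:identity}.
The input that certifies the ABC is thus a proportional-derivative torque with a large enough state-dependent gain.

\section{APPLICATION TO A VEHICLE WITH SEVERAL CONSTRAINTS}
\label{sec:vehicle}

We now apply Corollary~\ref{cor:many} to the kinematic bicycle used in~\cite{gacsi2025}.
With position $\vy \in \R^2$, heading $\vartheta$, speed $v$, and wheelbase $\ell$, its dynamics are:
\begin{equation}
    \dot{\vy} = v\,\vt, \quad \dot{\vartheta} = \frac{v}{\ell}\,u_1, \quad \dot{v} = u_2,
\end{equation}
where $\vt = (\cos\vartheta,\sin\vartheta)$.
Setting $\vn = (-\sin\vartheta,\cos\vartheta)$, we get $(L_{\vg}\dot{\vy})\vu = (v^2/\ell)u_1\vn + u_2\vt$.
For $v \neq 0$, condition~\eqref{eq:degree} holds and~\eqref{eq:damping} is solved by:
\begin{equation}
    \vw = \Big( \frac{\ell}{v^2}\,\vn \cdot \vk(\vy), \;\; \vt \cdot \vk(\vy) - v \Big).
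    \label{eq:bicycle}
\end{equation}

Suppose the vehicle must remain in a convex polygon around the origin, with sides given by $\psi_i(\vy) = d_i - \va_i \cdot \vy$ and $d_i > 0$.
As in~\cite{amani2026}, we aim the virtual velocity at an interior point: $\vk(\vy) = -K\vy$ with $K > 0$.
With $\alpha_i(r) = Kr$, every side satisfies~\eqref{eq:virtual}, since:
\begin{equation}
    \nabla\psi_i(\vy) \cdot \vk(\vy) + K\psi_i(\vy) = K d_i > 0.
\end{equation}
Hence, at each state with $v \neq 0$, a large multiple of~\eqref{eq:bicycle} meets the CBF conditions of all sides, however many there are.
This is a pointwise feasibility statement.
It does not cover standstill, where the rank condition fails.

\section{CONCLUSION}
\label{sec:conclusion}

We derived the activated backstepping theorem of~\cite{gacsi2025}, under its original hypotheses, from the identity $(L_{\vg}s)\vw = -s$ for the error-damping direction $\vw$.
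The proof verifies the definition of a CBF directly and supplies an admissible input at each state.
With unbounded inputs, the same direction serves any finite family of constraints that share an output of relative degree two and a strictly safe virtual controller.

\end{document}
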